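# Hidden Joint Concavity in Pricing and Replenishment with Poisson Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint pricing and replenishment when demand is Poisson with a price-dependent mean and unmet demand is lost. For a linear mean, Zheng et al. (2024) show that the single-period profit is concave in price and in inventory separately but not jointly, and they obtain necessary conditions for optimality. We prove that a joint concavity is nevertheless present. When the integer inventory levels are interpolated through the gamma distribution, the logarithm of the profit is strictly jointly concave in log mean demand and log inventory wherever the profit is positive. This holds for every demand curve with increasing elasticity, including the exact logistic curve. For any product that can be sold at a profit, we obtain necessary and sufficient conditions for global optimality, an exact bisection method, and a two-timescale stochastic approximation scheme that converges globally. For log-concave demand curves, we also prove that an $(s,S,p)$ policy is optimal in the discounted infinite-horizon problem with zero lead time whenever operating is profitable.

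## 1. Introduction

A retailer who sets the price of a product also sets the demand that its stock must meet. When customers arrive independently and each decides whether to buy, the natural demand model is a Poisson variable whose mean $\lambda(p)$ depends on the price $p$. This model is neither additive nor multiplicative, so the classical theory of pricing and inventory control does not apply to it directly.

Zheng et al. (2024, Theorem 1) analyze this model with lost sales. They prove that the expected profit is concave in each decision separately and derive first-order conditions. They then design a stochastic approximation scheme that reaches a local optimum. Three difficulties remain. (i) The theorem requires the logistic demand curve to be replaced by a linear one. (ii) The first-order conditions are not sufficient. As we show below, they can have arbitrarily many solutions, each a strict local maximum. (iii) Without joint concavity, the usual route to a structured multi-period policy is closed.

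We address all three through one property of the Poisson distribution. Let $T_x$ be a gamma variable with shape $x$ and unit scale. At an integer inventory level $x$, expected sales equal $m(\lambda,x)=\mathbb E\min(\lambda,T_x)$. We prove that $\log m$ is strictly concave in $(\log\lambda,\log x)$. The proof applies a concavity maximum principle to the differential equation that $m$ satisfies in $\lambda$, and it never differentiates with respect to $x$.

The paper makes three contributions.

(i) We establish joint log-concavity of the interpolated profit, in logarithmic coordinates, for all demand curves with increasing elasticity (Theorem 1). For a profitable product, an inventory level is globally optimal exactly when it is profitable and at least as good as its two neighbors, each at its own best price. Without a shortage penalty, the price-optimized profit is strictly concave in inventory. The joint log-concavity and the optimality test extend to a random market size.

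(ii) We find the global optimum with a logarithmic number of one-dimensional price searches (Corollary 1). We also give a two-timescale scheme that converges almost surely, from any starting point, to the maximizer of the interpolated profit (Theorem 2). One of the two adjacent integers is an optimal inventory level.

(iii) We prove the optimality of $(s,S,p)$ and base-stock policies for the stationary lost-sales problem with Poisson demand (Theorem 3).

## 2. Literature Review

We first discuss structural results for pricing and inventory control, then work on Poisson demand, and finally the methods that we borrow.

### 2.1 Joint Pricing and Inventory Control

Petruzzi and Dada (1999) review the single-period problem with additive or multiplicative demand. Kocabıyıkoğlu and Popescu (2011) obtain concavity and uniqueness for continuous demand from conditions on the elasticity of the lost-sales rate. Lu and Simchi-Levi (2013) prove log-concavity of the profit under conditions on the coefficient of variation and on a price-independent noise variable. Their conclusion is the closest in spirit to ours, but the Poisson family is not a location-scale family (Zheng et al. 2024, Proposition 1).

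With backlogging, Federgruen and Heching (1999) and Chen and Simchi-Levi (2004) establish base-stock list-price and $(s,S,p)$ policies. With lost sales, Chen et al. (2006) treat additive demand and Song et al. (2009) treat multiplicative demand. Wei (2012) and Bensoussan et al. (2019) give sufficient conditions for more general demands. Huh and Janakiraman (2008) reduce $(s,S)$ optimality in stationary systems to a condition on the single-period problem. Section 3.3 follows their approach, and our contribution there is to prove the required single-period properties for Poisson demand.

### 2.2 Pricing under Poisson Demand

Gallego and van Ryzin (1994) show that optimal revenue is concave in inventory when the price can be revised continuously. Theorem 1(iii) gives the counterpart for a single price. Maddah et al. (2014) study unimodality for an approximation of the Poisson model. Schulte and Sachs (2020) develop a solution approach for the exact model that covers linear and logit demand. Abou Hala (2022) uses coordinate ascent to find a local maximum and gives conditions for checking whether it is global. These two works and Zheng et al. (2024) are the closest to ours. To our knowledge, the joint concavity proved here and the resulting unimodality across inventory levels are new.

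### 2.3 Hidden Concavity and Stochastic Approximation

Recent learning algorithms for lost-sales pricing treat concave and nonconcave profits as separate cases, with slower rates for the latter (Chen et al. 2024, Han et al. 2026). Fatkhullin et al. (2024) analyze stochastic gradient methods for problems that become convex after a change of variables. Our logarithmic change of variables comes from geometric programming (Boyd et al. 2007). Proposition 1 adapts the concavity maximum principle of Korevaar (1983) and Kennington (1985) to an equation in which one variable is only a parameter. Our algorithm combines two-timescale updates (Borkar 2008, Zheng et al. 2024) with the passage between ratios and differences used in fractional programming (Dinkelbach 1967).

## 3. Pricing and Replenishment under Poisson Demand

We set up the model, analyze the single-period problem, and then turn to the multi-period problem. Proofs not given in this section are in Appendix A.

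### 3.1 Model Formulation

The seller holds $x_0$ units. It chooses a price $p\in P=[\underline p,\bar p]$ and an inventory level $x\in[x_0,\bar x]$, where $x_0\ge0$ and $\bar x\ge1$ are integers. Demand is $d\sim \mathrm{Pois}(\lambda(p))$. With unit holding, shortage and ordering costs $h$, $b$ and $c$, the expected profit is

$$
\begin{aligned}
F(p,x)&=\mathbb E\big[p\min(d,x)-h(x-d)^+-b(d-x)^+\big]-c(x-x_0)\\
&=(p+h+b)\,\mathbb E\min(d,x)-b\lambda(p)-(h+c)x+cx_0 .
\end{aligned}\tag{1}
$$

Since $F$ is linear in $x$ between integers, it attains its maximum at an integer level. Write $r=p+h+b$ and $\kappa=h+c$. The conditions of Zheng et al. (2024, Theorem 1) for an interior maximum $(p,n)$ are

$$
\frac{\partial F}{\partial p}(p,n)=0,\qquad r\,\mathbb P(d\ge n)\ \ge\ \kappa\ >\ r\,\mathbb P(d\ge n+1).\tag{2}
$$

**Assumption 1.** We have $b\ge0$, $\kappa>0$, and $r>0$ on $P$. The function $\lambda$ is positive and continuously differentiable on $P$, with $\lambda'<0$. The elasticity $\mathcal E(p)=-(p+h+b)\lambda'(p)/\lambda(p)$ is nondecreasing.

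The elasticity condition holds whenever $\lambda$ is log-concave. It therefore covers the linear curve of Zheng et al. (2024) and the exponential curve. It also covers the logistic curve $\eta\Delta e^{lp+a}/(1+e^{lp+a})$ with $l<0$, with no restriction on the sign of $lp+a$. We allow $h<0$, which represents a salvage value.

### 3.2 Analysis of the Single-period Problem

#### 3.2.1 Properties of the Sales and Profit Functions

For real $x>0$, let $\varphi_x(s)=s^{x-1}e^{-s}/\Gamma(x)$ and $Q_x(s)=\mathbb P(T_x>s)$ be the density and the survival function of $T_x$. Define

$$
m(\lambda,x)=\mathbb E\min(\lambda,T_x)=\int_0^\lambda Q_x(s)\,ds,\qquad g(u,t)=\log m(e^u,e^t),
$$

and put $m(\lambda,0)=0$. Subscripts on $m$ and $g$ denote partial derivatives.

**Lemma 1.**

(i) *If $n\ge0$ is an integer and $d\sim\mathrm{Pois}(\lambda)$, then $m(\lambda,n)=\mathbb E\min(d,n)$.*

(ii) *For all $\lambda,x>0$,*
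$$
\lambda m_{\lambda\lambda}+(\lambda-x)m_\lambda+x-m=0.\tag{3}
$$

(iii) *We have $g_{uu}<0$, and $g_u(\cdot,t)$ maps $\mathbb R$ onto $(0,1)$. Both $g$ and $g_u$ are increasing in $t$.*

The next proposition is the basis of all our results.

**Proposition 1.** *The function $g$ is strictly jointly concave on $\mathbb R^2$.*

*Proof.* We first rewrite Eq. (3). Multiply it by $\lambda/m$ and use $\lambda m_\lambda/m=g_u$ and $\lambda^2m_{\lambda\lambda}/m=g_{uu}+g_u^2-g_u$. This gives

$$
-g_{uu}=K_\sigma(u,t,g)\quad\text{with }\sigma=g_u,\tag{4}
$$

where

$$
\begin{aligned}
K_\sigma(u,t,y)&=e^{u+t-y}-\sigma e^t-(1-\sigma)e^u-\sigma(1-\sigma)\\
&=e^{u+t-y}\Big[1-\sigma e^{y-u}-(1-\sigma)e^{y-t}-\sigma(1-\sigma)e^{y-u-t}\Big].
\end{aligned}
$$

Fix $\sigma\in(0,1)$. By the first expression, $K_\sigma$ is decreasing in $y$. The linear forms $y-u$, $y-t$ and $y-u-t$ are linearly independent, so the bracket in the second expression is strictly concave on $\mathbb R^3$. Hence $\{K_\sigma>0\}$ is convex and $\log K_\sigma$ is strictly concave on it.

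Next we take a Legendre transform in $u$. For $\sigma\in(0,1)$ let

$$
w(\sigma,t)=\max_{u\in\mathbb R}\{g(u,t)-\sigma u\}.
$$

By Lemma 1(iii), the maximum is attained at the unique solution $u(\sigma,t)$ of $g_u=\sigma$, and

$$
\frac{\partial w}{\partial\sigma}=-u(\sigma,t),\qquad \frac{\partial^2w}{\partial\sigma^2}=\frac{1}{-g_{uu}(u(\sigma,t),t)}.\tag{5}
$$

Since $m\le\min(\lambda,x)\le\lambda^\sigma x^{1-\sigma}$, we have $w\le(1-\sigma)t$. On the other hand, $w\ge g(u,t)-\sigma u$ for each fixed $u$, while $\sup_ug=t$ and $\sup_u(g-u)=0$. Therefore

$$
\lim_{\sigma\downarrow0}w(\sigma,t)=t,\qquad \lim_{\sigma\uparrow1}w(\sigma,t)=0.\tag{6}
$$

Now fix $t_0\ne t_1$ and $\theta\in(0,1)$, and put $t_\theta=(1-\theta)t_0+\theta t_1$. We claim that

$$
D(\sigma):=w(\sigma,t_\theta)-(1-\theta)w(\sigma,t_0)-\theta w(\sigma,t_1)>0\quad\text{for all }\sigma\in(0,1).
$$

By Eq. (6), $D$ tends to zero at both endpoints. If the claim fails, $D$ therefore attains its minimum at some $\sigma\in(0,1)$, where

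$$
D(\sigma)\le0,\qquad D'(\sigma)=0,\qquad D''(\sigma)\ge0.
$$

For $i\in\{0,\theta,1\}$ put $u_i=u(\sigma,t_i)$, $y_i=g(u_i,t_i)$ and $k_i=K_\sigma(u_i,t_i,y_i)$. By Eq. (4), $k_i=-g_{uu}(u_i,t_i)>0$. The equality $D'(\sigma)=0$ says that $u_\theta=(1-\theta)u_0+\theta u_1$. The inequality $D(\sigma)\le0$ then says that $y_\theta\le\bar y:=(1-\theta)y_0+\theta y_1$. The two properties of $K_\sigma$ and the inequality between geometric and harmonic means give

$$
k_\theta\ \ge\ K_\sigma(u_\theta,t_\theta,\bar y)\ >\ k_0^{1-\theta}k_1^{\theta}\ \ge\ \Big(\frac{1-\theta}{k_0}+\frac{\theta}{k_1}\Big)^{-1}.
$$

By Eq. (5), $D''(\sigma)=1/k_\theta-(1-\theta)/k_0-\theta/k_1<0$. This contradiction proves the claim.

Finally, let $u_0,u_1$ be arbitrary, and put $u_\theta=(1-\theta)u_0+\theta u_1$ and $\sigma=g_u(u_\theta,t_\theta)$. Then

$$
\begin{aligned}
g(u_\theta,t_\theta)&=w(\sigma,t_\theta)+\sigma u_\theta\\
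&>(1-\theta)\big[w(\sigma,t_0)+\sigma u_0\big]+\theta\big[w(\sigma,t_1)+\sigma u_1\big]\\
&\ge(1-\theta)g(u_0,t_0)+\theta g(u_1,t_1).
\end{aligned}
$$

On segments with $t_0=t_1$, strict concavity follows from $g_{uu}<0$. ∎

**Remark 1.** The logarithm cannot be replaced by a positive power. If $m^q$ were concave in $(\lambda^q,x^q)$ for some $q>0$, then $m(x,x)/x$ would be nonincreasing. But this ratio is less than one and tends to one as $x\to\infty$.

We now define the interpolated profit and its price-optimized value by

$$
G(p,x)=A-B,\qquad A=r\,m(\lambda(p),x),\qquad B=b\lambda(p)+\kappa x,\qquad V(x)=\max_{p\in P}G(p,x).
$$

By Lemma 1(i), $F(p,n)=G(p,n)+cx_0$ at every integer $n$, so no approximation is involved. We also regard $r$, $A$, $B$ and $G$ as functions of

$$
u=\log\lambda(p)\in U:=[\log\lambda(\bar p),\log\lambda(\underline p)],\qquad t=\log x\in\mathbb R .
$$

The next assumption says that the product is worth carrying.

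**Assumption 2.** $V(n)>0$ for some integer $n$ with $1\le n\le\bar x$.

**Theorem 1.** *Under Assumption 1, the following statements hold.*

(i) *The set $\{(u,t)\in U\times\mathbb R:G>0\}$ is convex, and $\log G$ is strictly jointly concave on it.*

(ii) *For each $x>0$, the function $G(\cdot,x)$ has a unique maximizer $p(x)$. It strictly increases up to $p(x)$ and strictly decreases afterwards. The price $p(x)$ is nonincreasing in $x$.*

(iii) *If $V$ is positive somewhere, then $\{V>0\}$ is an interval on which $\log V$ is strictly concave in $\log x$. Moreover, $V$ has a unique maximizer $x^\circ$ on $(0,\infty)$, and it is strictly concave and strictly decreasing on $[x^\circ,\infty)$. If $b=0$, then $V$ is strictly concave on $[0,\infty)$, whatever its sign.*

(iv) *Suppose that Assumption 2 also holds. A pair $(p,n)$ with $n$ an integer maximizes $F$ on $P\times[0,\bar x]$ if and only if*
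$$
V(n)>0,\qquad p=p(n),\qquad V(n)\ge V(n-1),\qquad V(n)\ge V(n+1),\tag{7}
$$
*where the last condition is omitted if $n=\bar x$. Every such $n$ equals $\lfloor x^*\rfloor$ or $\lceil x^*\rceil$, where $x^*$ is the point of $[1,\bar x]$ nearest to $x^\circ$. If $n^*$ is the smallest such $n$, then $V$ is nonincreasing on $\{n^*,\dots,\bar x\}$. In particular, under the constraint $x\ge x_0$ the level $\max(x_0,n^*)$ is optimal.*

Part (ii) is a one-variable statement of the kind already obtained by Zheng et al. (2024) for linear demand. The new content is in parts (i), (iii) and (iv). Conditions (2) compare neighboring levels at the same price, whereas conditions (7) compare them at their own best prices. The next proposition shows that this difference matters even for linear demand.

**Proposition 2.** *Let $h=b=0$, $c=1/3$, $\lambda(p)=3N(1-p)$, $P=[1/3,5/6]$, $x_0=0$ and $\bar x=2N$. For all sufficiently large integers $N$ and every integer $n$ with $|n-N|\le\sqrt N/6$, the pair $(p(n),n)$ satisfies (2) and is a strict local maximum of $F$.*

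Thus (2) has at least $\sqrt N/3-1$ solutions, of which at most two are optimal. It also follows that no continuous change of coordinates makes $F$ itself quasi-concave. The gamma interpolation removes these local maxima and preserves every value at an integer level. Appendix B shows that the condition $V(n)>0$ cannot be dropped from (7).

**Corollary 1.** *Under Assumption 1, bisection finds a global maximizer of $F$, or certifies that Assumption 2 fails, with $O(1+\log\bar x)$ maximizations of strictly unimodal functions of the price. No profitable starting point is needed.*

The joint concavity also survives uncertainty about the market size.

**Corollary 2.** *Let Assumption 1 hold. Suppose that $d\sim\mathrm{Pois}(\xi\lambda(p))$ given $\xi$, where $\mathbb E\xi=1$ and $\log\xi$ has a log-concave density. Define $G$ and $V$ with $\mathbb E\,m(\xi\lambda,x)$ in place of $m(\lambda,x)$. Then $\log G$ is jointly concave in $(u,t)$ on the convex set $\{G>0\}$. Under Assumption 2, conditions (7) remain necessary and sufficient, with $p(n)$ read as any best price for $n$.*

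This includes negative binomial and Poisson-lognormal demand.

#### 3.2.2 Globally Convergent Two-timescale Stochastic Approximation

As in Zheng et al. (2024), the demand curve is known and gradients are simulated. Let Assumptions 1 and 2 hold, and write $z=(u,t)\in Z=U\times[0,\log\bar x]$. By Theorem 1, $G$ has a unique maximizer $z^*$ on $Z$. It corresponds to $(p(x^*),x^*)$, and $G^*:=G(z^*)>0$.

Our scheme ascends the ratio $A/B$ while the profit is negative and the profit $A-B$ once it is positive. Its mean direction is

$$
\Psi(z,y)=\nabla A(z)-\min\{1,y/B(z)\}\,\nabla B(z),
$$

where $y$ is an estimate of $A(z)$ maintained on the faster timescale.

At $z_k=(u_k,t_k)$, put $\lambda_k=e^{u_k}$ and $x_k=e^{t_k}$, and draw one fresh gamma variable $T$ with shape $x_k$. With $\psi=\Gamma'/\Gamma$, set

$$
\hat A_k=r(u_k)\min(\lambda_k,T),\qquad
\hat D_k=\begin{pmatrix} r'(u_k)\min(\lambda_k,T)+r(u_k)\lambda_k1_{\{T>\lambda_k\}}\\ x_k\big(\log T-\psi(x_k)\big)\hat A_k\end{pmatrix}.
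$$

These are unbiased estimators of $A(z_k)$ and $\nabla A(z_k)$, because $m_\lambda=Q_x(\lambda)$ and $\partial_x\log\varphi_x(s)=\log s-\psi(x)$. Their fourth moments are bounded uniformly on $Z$.

Start from any $z_1\in Z$ and $y_1=0$. With $\Pi_Z$ the Euclidean projection onto $Z$, iterate

$$
\begin{aligned}
y_{k+1}&=y_k+\alpha_k(\hat A_k-y_k),\\
z_{k+1}&=\Pi_Z\Big(z_k+\beta_k\big[\hat D_k-\min\{1,y_k/B(z_k)\}\nabla B(z_k)\big]\Big).
\end{aligned}\tag{8}
$$

The following lemma shows that the mean direction points toward $z^*$ from everywhere in $Z$, up to a fourth-order tracking error.

**Lemma 2.** *There are constants $\mu,C_1>0$ such that, for all $z\in Z$ and $y\ge0$,*
$$
\langle\Psi(z,y),z^*-z\rangle\ \ge\ \frac\mu2\big(G^*-G(z)\big)-C_1\big(y-A(z)\big)^4 .
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Take deterministic steps $\beta_k\in(0,1]$ and $\alpha_k=\beta_k^{2/3}$. There is a constant $C$, depending only on the model, such that for every $M$,*
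$$
\sum_{k=1}^M\beta_k\,\mathbb E\big[G^*-G(z_k)\big]\le C\Big(1+\sum_{k=1}^M\beta_k^2\Big).\tag{9}
$$
*In particular, $\beta_k=M^{-1/2}$ gives an average expected optimality gap of $O(M^{-1/2})$. If $\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2<\infty$, then $z_k\to z^*$ almost surely.*

*Proof.* Write $\mathbb E_k$ for expectation given the history before the $k$th draw. The constant $C$ may change from line to line. Put $\zeta_k=y_k-A(z_k)$ and $\delta_k=\zeta_{k+1}-\zeta_k$.

The variables $\hat A_k$ and $y_k$ are nonnegative and uniformly bounded, $A$ is Lipschitz on $Z$, and $\beta_k\le\alpha_k$. Hence

$$
|\mathbb E_k\delta_k+\alpha_k\zeta_k|\le C\beta_k,\qquad \mathbb E_k\delta_k^2\le C\alpha_k^2,\qquad \mathbb E_k\delta_k^4\le C\alpha_k^4 .
$$

We use $(\zeta+\delta)^4\le\zeta^4+4\zeta^3\delta+8\zeta^2\delta^2+3\delta^4$, the relation $\beta_k=\alpha_k^{3/2}$, and Young's inequality to get

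$$
\begin{aligned}
\mathbb E_k\zeta_{k+1}^4&\le(1-4\alpha_k)\zeta_k^4+C\alpha_k\big(\alpha_k^{1/2}|\zeta_k|^3+\alpha_k\zeta_k^2+\alpha_k^3\big)\\
&\le(1-\alpha_k)\zeta_k^4+C\alpha_k^3\ \le\ (1-\beta_k)\zeta_k^4+C\beta_k^2 .
\end{aligned}
$$

Since $\Pi_Z$ is nonexpansive, Lemma 2 gives

$$
\mathbb E_k|z_{k+1}-z^*|^2\le|z_k-z^*|^2-\mu\beta_k\big(G^*-G(z_k)\big)+2C_1\beta_k\zeta_k^4+C\beta_k^2 .
$$

Thus $L_k=|z_k-z^*|^2+(2C_1+1)\zeta_k^4$ satisfies

$$
\mathbb E_kL_{k+1}\le L_k-\beta_k\big[\mu\big(G^*-G(z_k)\big)+\zeta_k^4\big]+C\beta_k^2 .\tag{10}
$$

Taking expectations and summing proves (9).

The theorem of Robbins and Siegmund (1971) states the following. If nonnegative adapted sequences satisfy $\mathbb E_kL_{k+1}\le L_k-a_k+\varepsilon_k$ with $\sum_k\varepsilon_k<\infty$, then almost surely $L_k$ converges and $\sum_ka_k<\infty$. We apply it to (10). Since $\sum_k\beta_k=\infty$, the bracket in (10) tends to zero along a subsequence. By compactness of $Z$ and uniqueness of $z^*$, we have $L_k\to0$ along that subsequence, and hence along the whole sequence. ∎

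By Theorem 1(iv), the integer optimum is then obtained by comparing the levels $\lfloor x^*\rfloor$ and $\lceil x^*\rceil$ at their best prices.

### 3.3 Structure of the Multi-period Problem

Consider the stationary infinite-horizon problem with zero lead time, discount factor $\gamma\in(0,1)$ and fixed ordering cost $f\ge0$. Inventory takes values in $\{0,\dots,\bar x\}$, and unsold units are carried over. The optimal value $v(i)$ from initial inventory $i$ is the unique solution of the Bellman equation

$$
v(i)=\max_{i\le x\le\bar x,\ p\in P}\Big\{F(p,x)\big|_{x_0=i}-f1_{\{x>i\}}+\gamma\,\mathbb E\,v\big((x-d)^+\big)\Big\}.\tag{11}
$$

Any stationary policy that attains the maxima is optimal.

Unimodality of $V$ is not enough here, because the price also affects the leftover inventory. We need to show that, beyond the peak of $V$, a seller with less stock can earn at least as much while leaving less behind.

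**Lemma 3.** *Let Assumption 1 hold with $\lambda$ log-concave, and let $n\ge1$ be an integer with $V(n+1)\le V(n)$. For every $p_2\in P$ there is $p_1\in P$ such that, with $d_j\sim\mathrm{Pois}(\lambda(p_j))$,*
$$
G(p_1,n)\ge G(p_2,n+1)\qquad\text{and}\qquad (n-d_1)^+\le_{\rm st}(n+1-d_2)^+ .
$$

Here $\le_{\rm st}$ is the usual stochastic order.

**Assumption 3.** We have $h,b\ge0$, $c>0$ and $\underline p+h+b>\gamma c$. The function $\lambda$ is positive, log-concave and continuously differentiable on $P$, with $\lambda'<0$.

In the next theorem and its proof, $G$, $V$, $p(\cdot)$ and $n^*$ refer to the single-period problem with $h$ replaced by $h-\gamma c$. Assumption 3 implies Assumption 1 for that problem.

**Theorem 3.** *Let Assumption 3 hold, and suppose that $v(0)>0$.*

(i) *An $(s,S,p)$ policy is optimal. That is, there are integers $0\le s<S\le\bar x$ such that it is optimal to order up to $S$ when $i\le s$, to order nothing when $i>s$, and to charge a price that depends only on the inventory after ordering.*

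(ii) *If $f=0$, it is optimal to order up to $n^*$ and charge the list price $p(n^*)$ when $i\le n^*$. When $i>n^*$, it is optimal to order nothing and charge a price of at most $p(i)\le p(n^*)$.*

## 4. Conclusion

The Poisson pricing and replenishment problem is not jointly concave and can have arbitrarily many local maxima. Its profitable integer decisions nevertheless lie on a surface that is strictly log-concave in logarithmic coordinates. This gives an exact test of global optimality, globally convergent algorithms, and optimal $(s,S,p)$ policies, all without linearizing the demand curve.

Two cases are outside our results. When $b>0$ and no decision is profitable, we can certify this fact, but we do not locate the decision with the smallest loss. Theorem 3 also assumes stationary data and zero lead time. It would be useful to know how much of the structure remains with a positive lead time.

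# Appendix

## A. Proofs of the Theoretical Results

### Proof of Lemma 1

(i) The case $n=0$ is the definition. For $n\ge1$, both sides vanish at $\lambda=0$ and have derivative $\mathbb P(d\le n-1)=Q_n(\lambda)$ in $\lambda$.

(ii) The left side of Eq. (3) is $-\lambda\varphi_x+(\lambda-x)Q_x+x-m$. It tends to zero as $\lambda\downarrow0$. Since $(\lambda\varphi_x)'=(x-\lambda)\varphi_x$, its derivative in $\lambda$ vanishes identically.

(iii) Let $H_x(\lambda)=\lambda\varphi_x(\lambda)/Q_x(\lambda)$. Then

$$
\frac1{H_x(\lambda)}=\int_1^\infty s^{x-1}e^{-\lambda(s-1)}\,ds ,
$$

so $H_x(\lambda)$ is strictly increasing in $\lambda$ and strictly decreasing in $x$. From $g_u=\lambda Q_x(\lambda)/m$ we get $g_{uu}=g_u(1-g_u-H_x(\lambda))$. This is negative because

$$
m(1-g_u)=\int_0^\lambda s\varphi_x(s)\,ds=\int_0^\lambda H_x(s)Q_x(s)\,ds<H_x(\lambda)\,m .
$$

As $\lambda\downarrow0$, both $Q_x(\lambda)$ and $m/\lambda$ tend to one, so $g_u\to1$. As $\lambda\to\infty$, we have $\lambda Q_x(\lambda)\to0$ and $m\to x$, so $g_u\to0$. Finally,

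$$
Q_x(\lambda)=\exp\Big(-\int_0^\lambda\frac{H_x(y)}y\,dy\Big),\qquad
\frac1{g_u}=\int_0^1\exp\Big(\int_{s\lambda}^\lambda\frac{H_x(y)}y\,dy\Big)ds .
$$

Hence $Q_x$, $m$ and $g_u$ are increasing in $x$. ∎

### Proof of Theorem 1

(i) We have $d\log r/du=-1/\mathcal E(p)$. As $u$ increases, $p$ decreases, so this derivative is nonincreasing. By Proposition 1, $\log A=\log r+g$ is strictly concave on $U\times\mathbb R$. The function $\log B=\log(be^u+\kappa e^t)$ is convex. Hence $B/A=\exp(\log B-\log A)$ is convex, and so is the set $\{G>0\}=\{B/A<1\}$. On this set,

$$
\log G=\log A+\log(1-B/A)
$$

is the sum of a strictly concave function and a concave function.

(ii) We have

$$
\frac1A\frac{\partial G}{\partial u}=-\frac1{\mathcal E}+g_u-\frac{b}{r\,(m/\lambda)} .
$$

Both $r$ and $m/\lambda$ are positive and decreasing in $u$. By Lemma 1(iii), the right side is therefore strictly decreasing in $u$ and increasing in $x$. The first fact gives strict unimodality. The second shows that the maximizing $u$ is nondecreasing in $x$, so $p(x)$ is nonincreasing.

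(iii) The set $\{t:V(e^t)>0\}$ is a projection of the convex set in (i), so it is an interval. Maximizing over $u$ preserves strict concavity, because the maximum is attained. The function $V$ is continuous and satisfies

$$
V(x)\le(\max_Pr)\min\{\lambda(\underline p),x\}-\kappa x .
$$

If $V$ is positive somewhere, it therefore has a maximizer $x^\circ\in(0,\infty)$. Strict concavity of $\log V$ in $t$ makes this maximizer unique.

For the remaining claims, let $R(x)=V(x)+\kappa x=\max_u(A-be^u)$. This function is nondecreasing by Lemma 1(iii). The argument of (i), with $be^u$ in place of $B$, shows that $\log R$ is strictly concave in $t$ on $\{R>0\}$. Let $\epsilon(x)$ be its right derivative with respect to $t$. Then $\epsilon$ is nonnegative and strictly decreasing, and the right derivative of $R$ in $x$ is

$$
R'_+(x)=\epsilon(x)\,R(x)/x .
$$

On any half-line where $R>0$ and $\epsilon\le1$, the ratio $R/x$ is nonincreasing. So $R'_+$ is strictly decreasing there, and $V$ is strictly concave there.

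At $x^\circ$ we have $R'_+\le\kappa<R/x$, so $\epsilon(x^\circ)<1$. Thus $V$ is strictly concave on $[x^\circ,\infty)$. It is strictly decreasing there because $x^\circ$ is its maximizer.

If $b=0$, then $R>0$ on $(0,\infty)$. For $x\le1$,

$$
m(\lambda,x)\ge\mathbb E\big[T_x1_{\{T_x\le\lambda\}}\big]=x\,\mathbb P(T_{x+1}\le\lambda)\ge x\,\mathbb P(T_2\le\lambda).
$$

So the concave function $t\mapsto\log R(e^t)-t$ is bounded below as $t\to-\infty$, which forces it to be nonincreasing. Hence $\epsilon\le1$ everywhere, and $V$ is strictly concave on $(0,\infty)$. Continuity at zero extends this to $[0,\infty)$.

(iv) By Assumption 2, the maximum of $V$ over $\{0,\dots,\bar x\}$ is positive. So conditions (7) are necessary.

Conversely, let $(p,n)$ satisfy (7). Since $V(0)\le0$, we have $n\ge1$. Suppose that $n+1\le x^*$. Then $x^*>1$, so $x^*\le x^\circ$, and (iii) gives $V(n+1)>V(n)$. Suppose instead that $n-1\ge x^*$. Then $x^*<\bar x$, so $x^*\ge x^\circ$, and (iii) gives $V(n-1)>V(n)$. Both conclusions contradict (7), so $|n-x^*|<1$. A maximizing integer level also satisfies (7), so it equals $n$ or is adjacent to $n$. By (7), $n$ is itself a maximizer.

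Finally, suppose that $n^*<\bar x$. Then $V(n^*)\ge V(n^*+1)$. Also $x^*<n^*+1\le\bar x$, so $x^\circ\le x^*<n^*+1$. By (iii), $V$ decreases from $n^*+1$ onward. ∎

### Proof of Proposition 2

Write $n=N+j$ and $\omega=\sqrt{N/(2\pi)}$. All error terms below are uniform over $|j|\le\sqrt N/6$.

Consider prices with $\lambda=n+y\sqrt N$ and $|y|\le1$. For these prices, $p=2/3+o(1)$ and $m=N+O(\sqrt N)$. The central limit theorem gives $Q_n(\lambda)=\mathcal N(-y)+o(1)$, where $\mathcal N$ is the standard normal distribution function. Hence

$$
\frac{\partial F}{\partial p}=m-3NpQ_n(\lambda)=N\big(1-2\mathcal N(-y)+o(1)\big).
$$

By Theorem 1(ii), $p(n)$ is interior and corresponds to $y=o(1)$. At this price, Stirling's formula gives $\mathbb P(d=n)=(1+o(1))\,\omega/N$. Eq. (3) then gives

$$
m=n+(\lambda-n)Q_n(\lambda)-n\mathbb P(d=n)=n-\omega+o(\sqrt N).
$$

The first-order condition says $pQ_n(\lambda)=m/(3N)$. So the left slope of $F$ in $x$ is

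$$
p\,\mathbb P(d\ge n)-\frac13=\frac{2N-\lambda-m}{3N}=\frac{\omega-2j+o(\sqrt N)}{3N}.
$$

The right slope is smaller by $p\,\mathbb P(d=n)$, so it equals $(-\omega-2j+o(\sqrt N))/(3N)$. Since $|2j|\le\sqrt N/3$ and $1/3<1/\sqrt{2\pi}$, the left slope is positive and the right slope is negative for large $N$. This proves (2).

The two signs persist for prices near $p(n)$. Thus $F(p,x)\le F(p,n)\le F(p(n),n)$ near $(p(n),n)$, and both are equalities only at that point. ∎

### Proof of Corollary 1

For $x>0$, let $\rho(x)=\max_uA/B$ and

$$
\Phi(x)=\min\{\rho(x),1\}+V(x)^+ .
$$

Since $\log(A/B)$ is strictly concave in $(u,t)$, the function $\log\rho$ is strictly concave in $t$. Also, $\rho(x)>1$ if and only if $V(x)>0$.

We claim that $\Phi(x)>\min\{\Phi(x_1),\Phi(x_2)\}$ whenever $x_1<x<x_2$. If $V(x_1)$ and $V(x_2)$ are both positive, this follows from Theorem 1(iii). Otherwise $\min_i\Phi(x_i)=\min_i\rho(x_i)\le1$. In that case $\rho(x)>\min_i\rho(x_i)$, and $\Phi(x)$ either equals $\rho(x)$ or exceeds one. The claim follows.

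Consequently, if $\Phi(n)\ge\Phi(n+1)$, all integers above $n$ can be discarded. Otherwise all integers up to $n$ can be discarded. After at most $\lceil\log_2\bar x\rceil$ such comparisons we obtain a maximizer $n$ of $\Phi$ on $\{1,\dots,\bar x\}$. Each evaluation of $\Phi$ takes two strictly unimodal price searches.

If $V(n)\le0$, Assumption 2 fails. If $V(n)>0$, then $n$ maximizes $V$ over the integer levels, and $\max(x_0,n)$ is optimal by Theorem 1(iv). ∎

### Proof of Corollary 2

Let $\pi$ be the density of $\log\xi$. Then

$$
\mathbb E\,m(\xi e^u,e^t)=\int e^{g(u+y,t)}\pi(y)\,dy .
$$

By Proposition 1, the integrand is log-concave in $(u,t,y)$. Prékopa (1973) proves that integrating a log-concave function over some of its variables gives a log-concave function of the others. Hence $\log A$ is concave, and the proof of Theorem 1(i) applies without strictness. Eq. (1) still holds because $\mathbb E\xi=1$.

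It follows that $\log V$ is concave in $\log x$ on the interval $\{V>0\}$. If $V(n')>V(n)>0$ for an integer $n'$, then the neighbor of $n$ in the direction of $n'$ has a value larger than $V(n)$. This proves that (7) is sufficient. Necessity follows as before. ∎

### Proof of Lemma 2

We first take $y=A(z)$. Put $\vartheta=G(z)^+$ and define $\phi=\log A-\log(B+\vartheta)$ on $Z$, with $\vartheta$ held constant. This function is concave, because $\log(be^u+\kappa e^t+\vartheta)$ is convex. Since $B(z)+\vartheta=\max\{A(z),B(z)\}$, we have $\Psi(z,A(z))=A(z)\nabla\phi(z)$.

The inequality $\log s\ge1-1/s$ gives

$$
\phi(z^*)\ge\frac{G^*-\vartheta}{A(z^*)},\qquad -\phi(z)\ge\frac{\vartheta-G(z)}{\max\{A(z),B(z)\}} .
$$

Both numerators are nonnegative. With $\mu=\min_ZA\big/\max_Z\max\{A,B\}>0$, concavity of $\phi$ yields

$$
\langle\Psi(z,A(z)),z^*-z\rangle\ge A(z)\big(\phi(z^*)-\phi(z)\big)\ge\mu\big(G^*-G(z)\big).\tag{A.1}
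$$

For general $y$, put $\zeta=y-A(z)$ and

$$
E=\big|\langle\Psi(z,y)-\Psi(z,A(z)),z^*-z\rangle\big| .
$$

By compactness of $Z$, we have $E\le C_0|\zeta|$ for some constant $C_0>0$. Moreover, $E=0$ if $G(z)\ge|\zeta|$, since then both $y$ and $A(z)$ are at least $B(z)$. Let $\varepsilon=\min\{G^*/2,\ \mu G^*/(4C_0)\}$. There are three cases.

- If $|\zeta|\le\varepsilon$ and $G(z)\ge G^*/2$, then $E=0$.
- If $|\zeta|\le\varepsilon$ and $G(z)<G^*/2$, then $E\le\mu G^*/4\le\frac\mu2(G^*-G(z))$.
- If $|\zeta|>\varepsilon$, then $E\le C_0\varepsilon^{-3}\zeta^4$.

Together with (A.1), these bounds prove the lemma with $C_1=C_0\varepsilon^{-3}$. ∎

### Proof of Lemma 3

*Step 1: A crossing argument.* We use the following standard fact. Let $X$ and $Y$ have densities on $(0,\infty)$, or mass functions on $\{0,1,\dots\}$. Suppose that the density of $Y$ is positive and that the likelihood ratio $\ell$ of $X$ to $Y$ is quasi-concave. If $\mathbb P(X\le a)=\mathbb P(Y\le a)$ at a point $a$ of the state space, then

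$$
\ell(a)\ge1\qquad\text{and}\qquad\mathbb P(X\le a')\le\mathbb P(Y\le a')\quad\text{for all }a'\le a.\tag{A.2}
$$

Indeed, $\ell(Y)$ has conditional mean one both on $\{Y\le a\}$ and on $\{Y>a\}$. So the interval $\{\ell\ge1\}$ meets both sides, and therefore contains $a$. Up to $a$, the function $\mathbb P(X\le\cdot)-\mathbb P(Y\le\cdot)$ thus first decreases from zero and then increases back to zero. This proves (A.2).

*Step 2: Matching stockout probabilities.* Define the increasing bijection $\tau$ of $(0,\infty)$ by $Q_{n+1}(\tau(\lambda))=Q_n(\lambda)$. Then $\tau(\lambda)>\lambda$ and $\tau'=\varphi_n(\lambda)/\varphi_{n+1}(\tau)$. Fix $\lambda$, write $\tau=\tau(\lambda)$, and apply (A.2) three times.

(a) Take $X=T_n+\tau-\lambda$, $Y=T_{n+1}$ and $a=\tau$. The ratio $\ell(s)$ is proportional to $(s-\tau+\lambda)^{n-1}s^{-n}1_{\{s>\tau-\lambda\}}$, which is quasi-concave. We obtain $\tau'\ge1$.

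(b) Take $X=(\lambda/\tau)T_{n+1}$, $Y=T_n$ and $a=\lambda$. The ratio is proportional to $se^{-(\tau/\lambda-1)s}$. We obtain $\tau'\le\tau/\lambda$, so $\tau(\lambda)/\lambda$ is nonincreasing.

(c) Take $X=d+1$ with $d\sim\mathrm{Pois}(\lambda)$, $Y=\tilde d\sim\mathrm{Pois}(\tau)$ and $a=n$. The ratio at $k$ is proportional to $k(\lambda/\tau)^k$. We obtain $(n-d)^+\le_{\rm st}(n+1-\tilde d)^+$.

Facts (a) and (b) are known properties of gamma quantiles (Saunders and Moran 1978). Since $\tau(T_n)$ has the law of $T_{n+1}$, fact (b) gives

$$
\frac{m(\tau(\lambda),n+1)}{\tau(\lambda)}=\mathbb E\min\Big\{1,\frac{\tau(T_n)}{\tau(\lambda)}\Big\}\ \ge\ \mathbb E\min\Big\{1,\frac{T_n}{\lambda}\Big\}=\frac{m(\lambda,n)}{\lambda}.\tag{A.3}
$$

*Step 3: Comparing profits.* Write $G_n(\lambda)$ for the profit at level $n$ as a function of mean demand, and put $\chi(\lambda)=-\lambda\,dp/d\lambda>0$. Log-concavity of the demand curve means that $\chi$ is nondecreasing in $\lambda$. We have

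$$
G_n'(\lambda)=r\,Q_n(\lambda)-\chi(\lambda)\frac{m(\lambda,n)}{\lambda}-b .
$$

Since $r$ decreases in $\lambda$, the definition of $\tau$ and (A.3) imply

$$
G_{n+1}'(\tau(\lambda))\le G_n'(\lambda)\tag{A.4}
$$

whenever both $\lambda$ and $\tau(\lambda)$ are feasible.

Let $\lambda_0=\lambda(p(n))$ and $\lambda_2=\lambda(p_2)$, and put $\lambda_1=\max\{\lambda_0,\tau^{-1}(\lambda_2)\}$. Either $\lambda_1=\lambda_0$ or $\lambda_0<\lambda_1<\lambda_2$, so $\lambda_1=\lambda(p_1)$ for some $p_1\in P$. The stochastic inequality follows from (c), because raising mean demand stochastically lowers the leftover inventory.

If $\lambda_1=\lambda_0$, then $G_n(\lambda_1)=V(n)\ge V(n+1)\ge G_{n+1}(\lambda_2)$. Otherwise, consider

$$
\Lambda(\lambda)=G_{n+1}(\tau(\lambda))-G_n(\lambda),\qquad\lambda\in[\lambda_0,\lambda_1].
$$

All arguments lie in $[\lambda_0,\lambda_2]$ and are feasible. We have $\Lambda(\lambda_0)\le V(n+1)-V(n)\le0$. By Theorem 1(ii), $G_n'\le0$ on this interval. Hence (A.4) and (a) give $\Lambda'\le(\tau'-1)G_n'\le0$. Thus $\Lambda(\lambda_1)\le0$, which is the required inequality. ∎

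### Proof of Theorem 3

Put $\vartheta=(1-\gamma)v(0)>0$ and $J(i)=v(i)-ci-v(0)$. Since $\mathbb E(x-d)^+=x-m$, Eq. (11) becomes

$$
J(i)=\max\Big\{W(i),\ \max_{i<x\le\bar x}W(x)-f\Big\},\qquad
W(x)=\max_{p\in P}\Big\{G(p,x)-\vartheta+\gamma\,\mathbb EJ\big((x-d)^+\big)\Big\}.
$$

Here $G$ uses the holding cost $h-\gamma c$. The first equation implies

$$
J(i)\ge J(i')-f\qquad\text{whenever }i\le i'.\tag{A.5}
$$

We have $J(0)=0$ and $W(0)=V(0)-\vartheta<0$. So $\max W=f$, and this maximum is attained at some $S\ge1$. Consequently, placing an order yields at most zero in the equation for $J$, and $J(i)=W(i)^+$ for $i\le S$. Let $s\le\bar x$ be the largest integer such that $V<\vartheta$ on $\{0,\dots,s\}$.

*States $i\le s$.* Let $\omega$ be the maximum of $W$ over $\{0,\dots,\min(s,S)\}$. Demand cannot raise inventory, so the definition of $W$ gives $\omega<\gamma\omega^+$. Hence $\omega<0$. Since $W(S)=f\ge0$, it follows that $s<S$. Therefore ordering up to $S$ is optimal for $i\le s$, and $J=0$ on these states.

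*States $s<i\le n^*$.* Since $s<\bar x$, we have $V(s+1)\ge\vartheta>0$. Thus Assumption 2 holds and $n^*\ge s+1$. By Theorem 1(iii), $V\ge\vartheta$ on $\{s+1,\dots,n^*\}$. Let $\omega'$ be the minimum of $W$ on this set. Use the price $p(x)$ in the definition of $W(x)$, together with $J\ge W$ and $J=0$ on $\{0,\dots,s\}$. This gives $\omega'\ge\gamma\min\{0,\omega'\}$. Hence $\omega'\ge0$, and it is optimal not to order in these states.

*States $i>n^*$.* Let $i<x\le\bar x$, and take a price that attains $W(x)$. By Theorem 1(iv), we may apply Lemma 3 successively with $n=x-1,\dots,i$. This produces a price for level $i$ with at least as large a value of $G$ and a stochastically smaller leftover. Couple the two leftovers monotonically and apply (A.5). We obtain

$$
W(i)\ge W(x)-\gamma f\ge W(x)-f .
$$

So it is optimal not to order. This proves (i).

For (ii), let $f=0$. Then $\max W=0$, and the first two cases above give $W(n^*)=0$ and $J=0$ on $\{0,\dots,n^*\}$. Thus ordering up to $n^*$ is optimal for every $i\le n^*$. The continuation term in $W(n^*)$ vanishes, so the optimal price is $p(n^*)$.

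By (A.5), $J$ is nonincreasing. Hence $\mathbb EJ((i-d)^+)$ is nonincreasing in the price. For $i>n^*$, every price above $p(i)$ is therefore strictly worse than $p(i)$. Theorem 1(ii) gives $p(i)\le p(n^*)$. ∎

## B. An Example on the Positivity Condition

**Example 1.** Let $h=0$, $b=1$, $c=1/2$, $\lambda(p)=400(1-p)$, $P=[0,1-1/4000]$ and $\bar x=100$. Then $V(0)=-1/10$. Since $r\le2$,

$$
V(1)\le\max_{\lambda>0}\big\{2(1-e^{-\lambda})-\lambda\big\}-\frac12=\frac12-\log2<-\frac1{10}.
$$

So level zero is strictly better than its only neighbor. At $p=3/4$, however, $\lambda=100$ and $m(100,100)\ge100-\sqrt{100}=90$. Therefore

$$
V(100)\ge\frac74\cdot90-150>0 .
$$

Assumptions 1 and 2 both hold, and level zero is not optimal. Hence the comparison with neighbors in (7) needs the condition $V(n)>0$, even for linear demand. The example also shows that the concavity of $V$ on all of $[0,\infty)$ in Theorem 1(iii) can fail when $b>0$.
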